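# THE TASK CAPACITY OF A CONTINUOUS CODE: HOW MANY TASKS CAN $m$ COORDINATES SERVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many prediction tasks can a representation with $m$ real coordinates be guaranteed to serve? We answer this for compact linear tasks on the unit ball of a real Hilbert space, with one continuous encoder, separate task decoders and worst-case squared risk. The tasks need only share a bound $\lambda_j$ on their $j$th squared singular values. For a requested risk $\lambda_{m+1}<r<\lambda_1$, put
$$I=\max_{0\le\theta<1/(\lambda_1-r)}\ \tfrac12\sum_{j=1}^{m+1}\log\bigl(1+\theta(r-\lambda_j)\bigr).$$
At every budget, any family of at most $e^I/9$ tasks has a shared code meeting the request. Conversely, some family of $O(m^3(I+\log 2m)e^I)$ tasks on $\mathbb R^{m+1}$ defeats every continuous code. For $\lambda_j=j^{-\gamma}$, we also determine the worst shared risk of $q$ tasks, including its leading constant, whenever $q/m\to0$ or $q/m\to\infty$, and for all $q$ when $\gamma\le1$. In particular, if $\gamma<1$, $q\to\infty$ and $\log q=o(m^{1-\gamma})$, the worst-case price of sharing tends to $1/(1-\gamma)$.

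## 1 INTRODUCTION

A shared representation is most useful when its tasks outnumber its coordinates. It then cannot reserve even one coordinate per task. The tasks may also be unrelated, with no common low-dimensional subspace. What can one code still guarantee?

Anonymous (2027) asks when one compressed model can serve many tasks. That paper solves the problem for two arbitrary linear tasks, and asymptotically for a fixed family of elliptic tasks. It also shows that information about subfamilies does not determine joint feasibility. This raises the question of what the individual tasks do guarantee, especially when their number grows with the budget.

We define the *task capacity* as the largest number of tasks, subject to a given spectral bound, that $m$ coordinates can always serve at risk $r$. The main result determines its logarithm at every budget, up to a logarithmic error. The answer is the Chernoff exponent for the event that a random direction in $\mathbb R^{m+1}$ has task energy above $r$. Thus nearly hardest families already occur when the code discards only one dimension. Neither an infinite-dimensional source nor noncommuting tasks make the problem substantially harder.

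The guarantee is substantial at modest budgets. Any 700,000 orthogonal projections of rank 16 share a code with 255 coordinates and risk $1/4$. Linear encoders can fail on 22 such tasks.

For power-law spectra, a second theorem gives the sharp worst-case risk, from two tasks to exponentially many. With few tasks, an asymptotically optimal code divides its budget between private and shared coordinates. With many, the risk is the mean of the leading $m$ eigenvalues plus an explicit charge for the number of tasks.

## 2 RELATED WORK

**Earlier shared-capacity results fix the task family.** Anonymous (2027) supplies the coding model and the comparison between linear and continuous information. Its elliptic theorem assumes a common order and scalar principal symbols, and fixes the family before the budget grows. Katende (2026) studies the state dimension needed for linear tasks under partial task revelation. Stiles & Wornell (2026) optimize a weighted loss under a rate constraint. Here the code must meet every worst-input requirement, and the family may be exponentially large.

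**Gaussian subspaces give the order for scalar tasks.** By duality, the inequality of Carl & Pajor (1988) gives risk $O(m^{-1}\log(1+q/m))$ for $q$ unit functionals. This is the closest earlier result. It belongs with the Gaussian-width bounds of Pajor & Tomczak-Jaegermann (1986) and Gordon (1988). Random sections of one ellipsoid are studied by Hinrichs et al. (2021), and those of general bodies by Guédon et al. (2026). For $q=e^{\alpha m}$ functionals, the usual Gaussian-width estimate gives limiting risk $2\alpha$. Theorem 4.1 shows that the sharp value is $1-e^{-2\alpha}$, and treats every spectrum.

**The tools have known sources.** Taking exponential moments in Gordon's comparison is the lifting idea of Stojnic (2013). Our shrinkage decoder has the form used in optimal recovery by Melkman & Micchelli (1979). The antipodal lower bound is due to DeVore et al. (1989). Continuous coding by thresholding appears in DeVore et al. (1993). Covering a sphere by random rotated copies goes back to Rogers (1963).

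**The few-task constant also occurs in risk aggregation.** The constant in Theorem 5.1(i) is the largest quantile of an average of power-law variables with unknown dependence (Wang et al., 2013; Blanchet et al., 2020). We show that a code attains it. Our matrix lower bound uses the dimension count behind Horn's inequalities (Fulton, 2000), for which we give a direct proof.

## 3 TASKS, CODES AND PREDICTION RISK

Let $B$ be the closed unit ball of a real Hilbert space $H$. A task is a compact linear map $T$ from $H$ to a Hilbert space, with Gram operator $A=T^*T$. A code is a continuous map $E:B\to\mathbb R^m$. Its risk is
$$\operatorname{risk}_T(E)=\inf_D\sup_{z\in B}\|Tz-D(E(z))\|^2,$$
where the decoder $D$ is unrestricted. The code may depend on the whole task family, but not on which task is later requested. Multiplying by $\delta^2/2$ gives the radius-$\delta$ half-risk of Anonymous (2027).

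Fix a sequence $\lambda_1\ge\lambda_2\ge\cdots\ge0$. A *$\lambda$-task* is a task whose ordered Gram eigenvalues satisfy $\lambda_j(A)\le\lambda_j$ for all $j$. No relation between the eigenvectors of different tasks is assumed. Define
$$R_\lambda(m,q)=\sup_{H,\,T_1,\dots,T_q}\ \inf_E\ \max_{i\le q}\operatorname{risk}_{T_i}(E),$$
with the supremum over $\lambda$-tasks. This quantity is nonincreasing in $m$ and nondecreasing in $q$. The *task capacity* $N_\lambda(m,r)$ is the supremum of those $q$ for which every family of $q$ $\lambda$-tasks has one $m$-coordinate code with all risks at most $r$.

Every lower bound for continuous codes below uses the following fact. If $H=\mathbb R^{m+1}$, the Borsuk–Ulam theorem gives a unit vector $u$ with $E(u)=E(-u)$. Any decoder errs by at least $\|T_iu\|$ on one of these two inputs, so
$$\max_i\operatorname{risk}_{T_i}(E)\ge\min_{u\in S^m}\max_i\langle A_iu,u\rangle. \tag{1}$$

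In particular, $N_\lambda(m,r)=0$ for $r<\lambda_{m+1}$. Sending a task's leading $m$ coordinates gives $N_\lambda(m,r)\ge1$ for $r\ge\lambda_{m+1}$. The zero decoder gives infinite capacity for $r\ge\lambda_1$.

Logarithms are natural, and $C$ denotes an absolute constant.

## 4 THE SPECTRUM DETERMINES THE TASK CAPACITY

### 4.1 THE CAPACITY THEOREM

For $\lambda_{m+1}<r<\lambda_1$, define
$$I=I_\lambda(m,r)=\max_{0\le\theta<1/(\lambda_1-r)}\ \frac12\sum_{j=1}^{m+1}\log\bigl(1+\theta(r-\lambda_j)\bigr). \tag{2}$$

**Theorem 4.1 (Task capacity).** *Let $m\ge1$ and $\lambda_{m+1}<r<\lambda_1$.*

*(a) Every family of at most $e^I/9$ $\lambda$-tasks, on any real Hilbert space, has one continuous $m$-coordinate code with all risks at most $r$. The decoders can be linear.*

*(b) There is a family of at most $Cm^3(I+\log2m)e^I$ $\lambda$-tasks on $\mathbb R^{m+1}$ for which every continuous $m$-coordinate code has some risk greater than $r$.*

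*Consequently, uniformly in $\lambda$, $m$ and $r$,*
$$\bigl|\log N_\lambda(m,r)-I\bigr|\le C\log(2m+I).$$

The exponent is positive exactly when $r$ exceeds the mean of $\lambda_1,\dots,\lambda_{m+1}$. Below this mean, the capacity is at most $m$: apply (1) to the $m+1$ cyclic shifts of $\operatorname{diag}(\lambda_1,\dots,\lambda_{m+1})$. Thus $\lambda_{m+1}$ is the threshold for one task, and the mean of the leading eigenvalues is the threshold for many.

### 4.2 THE SHARED CODE

**Each task ignores its own tail.** Put $t=\lambda_{m+1}$, so that each $(A_i-t)_+$ has rank at most $m$. Define the seminorm
$$\nu(x)^2=\max_i\frac{\langle(A_i-t)_+x,x\rangle}{r-t}. \tag{3}$$
If $\nu(z-y)\le1$, each task can shrink $y$ in its own eigenbasis and obtain squared error at most $r$. The vector $y$ need not be close to $z$ in $H$. This removes the dependence on the source dimension.

**One dictionary serves all tasks.** We choose a linear map $G:\mathbb R^m\to H$ and send
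$$E(z)=\operatorname{argmin}\{\|c\|:\nu(z-Gc)\le1\}. \tag{4}$$
This is a second-order cone program. Strict feasibility makes its solution continuous in $z$.

**Exponential moments give the sharp exponent.** For Gaussian $G$, Gordon's theorem reduces feasibility for all $z$ to a comparison between $\nu(h)-\|g\|$ and a standard normal variable. Here $h$ and $g$ are standard Gaussian vectors. Comparing typical values loses the exponent. Comparing exponential moments at the right parameter produces exactly (2). Appendix A gives the proof.

### 4.3 WHY THE EXPONENT CANNOT BE IMPROVED

On $\mathbb R^{m+1}$, each task forbids the code to identify $u$ with $-u$ wherever its energy exceeds $r$. This forbidden set has spherical measure at least $e^{-I}/(Cm^2)$. The number of rotated copies stated in Theorem 4.1(b) then suffices to cover the sphere, and (1) applies. Appendix B proves both estimates.

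## 5 WHAT DOES SHARING COST?

### 5.1 SHARP RISKS FOR POWER-LAW SPECTRA

The polynomial factor in Theorem 4.1 matters when there are only polynomially many tasks. For power laws, we remove its effect on the leading risk. For $\gamma>0$, put
$$F_q(\alpha)=\int_0^1\Bigl(\frac\alpha q+(1-\alpha)x\Bigr)^{-\gamma}dx,\qquad c_\gamma(q)=\inf_{0<\alpha<1}F_q(\alpha),\qquad \tau_m=\sum_{j\le m}j^{-\gamma}.$$

**Theorem 5.1 (The price of sharing).** *Let $\lambda_j=j^{-\gamma}$ with $\gamma>0$ fixed. Let $m\to\infty$ and $q=q(m)\ge1$.*

*(i) If $q/m\to0$, then $R_\lambda(m,q)\sim c_\gamma(q)\,m^{-\gamma}$.*

*(ii) If $q/m\to\infty$, then $R_\lambda(m,q)\sim \tau_m/m+1-(m/q)^{2/m}$.*

*(iii) If $q\asymp m$ and $\gamma\le1$, then $R_\lambda(m,q)\sim\tau_m/m$.*

*Moreover, as $q\to\infty$,*
$$c_\gamma(q)\sim\begin{cases}1/(1-\gamma),&\gamma<1,\\ \log q,&\gamma=1,\\ \bigl(\tfrac{\gamma}{\gamma-1}\bigr)^{\gamma}q^{\gamma-1},&\gamma>1.\end{cases} \tag{5}$$

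**Mechanism.** A fraction $\alpha$ of the budget gives each task its leading $\alpha m/q$ coordinates. The rest forms a shared dictionary, which gives every task the mean of its next $(1-\alpha)m$ eigenvalues as its risk. A sparse correction repairs the few tasks that the dictionary serves badly on the present input. This replaces $\log q$ by $\log(q/m)$. Appendix C gives the proof.

Dividing the whole budget among the tasks has price $q^\gamma$, so (5) quantifies the gain from sharing. For fixed elliptic families with $\gamma\le1$, Anonymous (2027) finds price one. For arbitrary families with $\gamma<1$, the limiting price is at most $1/(1-\gamma)$ whenever $\log q=o(m^{1-\gamma})$. The worst families attain this value when $q\to\infty$.

### 5.2 LINEAR MEASUREMENTS AND ONE COMMON MODEL

**Proposition 5.2 (Restricted encoders and decoders).**

*(a) Let $r<\lambda_1$. If $m$ deterministic, possibly adaptive, linear measurements serve every family of $q$ $\lambda$-tasks at risk $r$, then $q\sum_{j:\lambda_j>r}(1-r/\lambda_j)\le m$.*

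*(b) Under Theorem 4.1(a), let $\mathcal P\subseteq B$ be nonempty, closed and convex. One task-independent reconstruction $\hat z\in\mathcal P$, computed from (4), satisfies $\|T_i(z-\hat z)\|^2\le4r-3\lambda_{m+1}$ for all $z\in\mathcal P$ and all $i$.*

Part (a) is a special case of Lemma D.4 of Anonymous (2027), included for comparison. In part (b), $\mathcal P$ may be a convex class of probability densities, centered and scaled into an $L^2$ ball. The code then recovers one valid law for all tasks. Both proofs are in Appendix D.

## 6 A FINITE RISK DECISION

Let each task be an orthogonal projection of rank $k\le m$, and put $a=k/(m+1)$. For $a<r<1$, solving (2) gives
$$I=\frac{m+1}2\Bigl[a\log\frac ar+(1-a)\log\frac{1-a}{1-r}\Bigr].$$
Here $t=0$, so the single reconstruction $GE(z)$ serves every task.

For $m=255$, $k=16$ and $r=1/4$, we have $I>15.68$ and $e^I/9>700{,}000$. By Proposition 5.2(a), linear measurements guarantee at most $21$ tasks. For $k=1$, we have $I/m\to-\frac12\log(1-r)$, which gives the value $1-e^{-2\alpha}$ stated in Section 2.

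## 7 DISCUSSION AND LIMITATIONS

A common spectral bound guarantees that one continuous code serves many tasks, and (2) gives the optimal exponent. These are worst-case statements over families. The extremal families depend on $m$, and a particular family may be much easier.

The sharp results concern linear tasks, one common spectral bound and separate decoders. We do not know whether the loss in Proposition 5.2(b) is necessary. Theorem 5.1 leaves the constant undetermined when $\gamma>1$ and $q\asymp m$. Encoding is a convex program, but we give no efficient certificate that a sampled dictionary works for every input.

## REFERENCES

Anonymous. Constrained polynomial probabilistic zonotopes: When can one compressed model serve many tasks? ICLR submission, 2027.

J. Blanchet, H. Lam, Y. Liu, and R. Wang. Convolution bounds on quantile aggregation. arXiv:2007.09320, 2020.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36, 1989.

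B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94, 1988.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

R. DeVore, G. Kyriazis, D. Leviatan, and V. Tikhomirov. Wavelet compression and nonlinear $n$-widths. *Adv. Comput. Math.*, 1, 1993.

W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bull. Amer. Math. Soc.*, 37, 2000.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.*, 1317, 1988.

O. Guédon, A. Litvak, K. Tatarko, and B.-H. Vritsiou. On random diameters of convex bodies. arXiv:2609.24131, 2026.

D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich. Random sections of ellipsoids and the power of random information. *Trans. Amer. Math. Soc.*, 374, 2021.

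R. Katende. What must survive? Exact task-information–state frontiers under partial task revelation. arXiv:2609.21523, 2026.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

A. Melkman and C. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM J. Numer. Anal.*, 16, 1979.

A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.*, 97, 1986.

C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10, 1963.

N. Stiles and G. Wornell. Optimal multitask representations under a rate constraint: An information bottleneck analysis. arXiv:2610.30493, 2026.

M. Stojnic. Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv preprint, 2013.

C. Thrampoulidis, S. Oymak, and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.

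R. Wang, L. Peng, and J. Yang. Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities. *Finance Stoch.*, 17, 2013.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

## A ACHIEVING THE CAPACITY

### A.1 A GAUSSIAN DICTIONARY AND ITS CONTINUOUS ENCODER

Let $G\in\mathbb R^{n\times m}$, $h\in\mathbb R^n$, $g\in\mathbb R^m$ and $g_0\in\mathbb R$ have independent standard normal entries. We use Gordon's comparison theorem (Gordon, 1988, Lemma 3.1; Thrampoulidis et al., 2014, Theorem I.1). For nonempty compact $W\subseteq S^{n-1}$ and $x\in\mathbb R$, it states that
$$\mathbb P\Bigl(\min_{w\in W}\|G^\top w\|+g_0<x\Bigr)\le\mathbb P\Bigl(\|g\|+\min_{w\in W}\langle h,w\rangle\le x\Bigr). \tag{6}$$

**Lemma A.1 (Continuous selection).** *Let $f(z,c)$ be continuous, and convex in $c\in\mathbb R^d$. Suppose $\inf_cf(z,c)<1$ for every $z\in B$. Then the least-norm solution $c(z)$ of $f(z,c)\le1$ is continuous.*

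*Proof.* Let $z_l\to z$, and choose $c^0$ with $f(z,c^0)<1$. For fixed $0<\eta<1$, the point $(1-\eta)c(z)+\eta c^0$ is feasible for $z_l$ when $l$ is large. Hence $\limsup_l\|c(z_l)\|\le\|c(z)\|$. Every limit point of $c(z_l)$ is feasible for $z$, so it equals the unique minimizer $c(z)$. □

**Lemma A.2 (Dictionary criterion).** *Let $\nu$ be a seminorm on $\mathbb R^n$. Suppose that a nondecreasing $\phi\ge0$ satisfies*
$$\mathbb E\,\phi(\nu(h)-\|g\|)<\mathbb E\,\phi(g_0)<\infty.$$
*Then there is a matrix $G$ for which (4) is feasible and continuous on the unit ball.*

*Proof.* By hypothesis, $\nu(h)-\|g\|$ does not stochastically dominate $g_0$. Thus some $x$ satisfies $\mathbb P(\nu(h)-\|g\|\ge x)<\mathbb P(g_0>x)$.

Let $K=\{w:\langle w,y\rangle\le\nu(y)\text{ for all }y\}$ and $W=K\cap S^{n-1}$. If $W$ is nonempty, (6) at $-x$ gives
$$\mathbb P(W\cap\ker G^\top\ne\emptyset)\,\mathbb P(g_0<-x)\le\mathbb P(\nu(h)-\|g\|\ge x).$$
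Hence some $G$ has $W\cap\ker G^\top=\emptyset$. This also holds if $W$ is empty.

The set $K$ is compact, convex and contains zero. Every point of $K\cap\ker G^\top$ therefore has norm less than one. By duality, for $\|z\|\le1$,
$$\inf_c\nu(z-Gc)=\max_{w\in K\cap\ker G^\top}\langle w,z\rangle<1.$$
Apply Lemma A.1. □

### A.2 THE DECODERS

**Lemma A.3 (Shrinkage).** *For a task $T$ and $t\ge0$, there is a bounded linear map $L$ such that, for all $z,y\in H$,*
$$\|Tz-TLy\|^2\le t\|z\|^2+\langle(A-t)_+(z-y),z-y\rangle.$$

*Proof.* On the eigenspace of $A$ with eigenvalue $a$, let $L$ multiply by $1-t/a$ if $a>t$, and by zero otherwise. In an eigendirection with $a>t$, convexity gives
$$a\Bigl(\frac ta z+\Bigl(1-\frac ta\Bigr)(z-y)\Bigr)^2\le tz^2+(a-t)(z-y)^2.$$
In the other directions, the error is $az^2\le tz^2$. Sum over an eigenbasis. □

### A.3 THE EXPONENTIAL MOMENT

**Lemma A.4.** *Let $b_1\ge\dots\ge b_m\ge0$ with $b_1>0$, and let $0<\kappa<\min\{1,1/b_1\}$. For independent standard Gaussian vectors $h,g\in\mathbb R^m$, put $X=(\sum_jb_jh_j^2)^{1/2}$ and $s=\kappa\sqrt{m/(1-\kappa)}$. Then*
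$$\mathbb E\,e^{s(X-\|g\|)}\le6\sqrt2\;e^{s^2/2}\,(1-\kappa)^{(m+1)/2}\prod_{j\le m}(1-\kappa b_j)^{-1/2}.$$

*Proof.* Put $a=\sqrt{1-\kappa}$ and $x_0=s/\kappa=\sqrt m/a$. We use Stirling's formula $\Gamma(y)=\sqrt{2\pi}\,y^{y-1/2}e^{-y+\mu(y)}$, whose remainder $\mu$ is positive and decreasing.

**1. The factor involving $g$.** Rescale the Gaussian integral by $a$ and use $sa=\kappa\sqrt m$. This gives
$$\mathbb E\,e^{-s\|g\|}=a^me^{-\kappa m/2}\,\mathbb E\,e^{\kappa(\|g\|-\sqrt m)^2/2}.$$
The last expectation increases with $\kappa$. At $\kappa=1$, radial integration and Stirling's formula give
$$\frac{e^{m/2}\,\Gamma(m)}{m^{m/2}\,2^{m/2-1}\,\Gamma(m/2)}=\sqrt2\,e^{\mu(m)-\mu(m/2)}\le\sqrt2.$$

**2. The factor involving $X$.** Write $sX=s^2/(2\kappa)+\kappa X^2/2-\kappa(X-x_0)^2/2$. Absorbing the middle term into the Gaussian density yields
$$\mathbb E\,e^{sX}=e^{s^2/(2\kappa)}\prod_j(1-\kappa b_j)^{-1/2}\,J,\qquad J=\mathbb E\,e^{-\kappa(\widetilde X-x_0)^2/2},$$
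where $\widetilde X^2=\sum_jb_jh_j^2/(1-\kappa b_j)$.

**3. The bound $J\le6a$.** If $\kappa<1/2$, then $J\le1\le6a$. Suppose $\kappa\ge1/2$. The density of $\log\|h\|$ is at most
$$\frac{m^{m/2}e^{-m/2}}{2^{m/2-1}\Gamma(m/2)}\le\sqrt{m/\pi}.$$
Given $h/\|h\|$, the variable $\widetilde X$ is a constant multiple of $\|h\|$. Its density at $x>0$ is therefore at most $\sqrt{m/\pi}/x$. Splitting the expectation at $x_0/2$ gives
$$J\le\frac{2a}{\sqrt\pi}\sqrt{\frac{2\pi}\kappa}+e^{-\kappa x_0^2/8}\le4a+e^{-1/(16a^2)}\le6a.$$

Multiply the two factors and use $s^2/(2\kappa)-\kappa m/2=s^2/2$. □

*Proof of Theorem 4.1(a).* Let $1\le q\le e^I/9$. Then $I>0$, so the maximizer $\theta$ in (2) is positive. Put
$$t=\lambda_{m+1},\qquad b_j=\frac{\lambda_j-t}{r-t},\qquad\kappa=\frac{\theta(r-t)}{1+\theta(r-t)}.$$
These satisfy
$$\frac1{1-\kappa}=1+\theta(r-\lambda_{m+1}),\qquad\frac{1-\kappa b_j}{1-\kappa}=1+\theta(r-\lambda_j)>0. \tag{7}$$

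The seminorm (3) depends only on the projection of its argument onto the span $H_0$ of the ranges of the $(A_i-t)_+$. This span is finite dimensional. If it is zero, the zero decoders suffice. Otherwise let $h$ be standard Gaussian on $H_0$.

Each of the $q$ terms in the maximum defining $\nu(h)$ is stochastically dominated by the variable $X$ of Lemma A.4. That lemma and (7) give
$$\mathbb E\,e^{s(\nu(h)-\|g\|)}\le6\sqrt2\,q\,e^{-I}e^{s^2/2}<e^{s^2/2}=\mathbb E\,e^{sg_0}.$$
Apply Lemma A.2 to the projection of $z$ onto $H_0$. It supplies a continuous $E$ with $\nu(z-GE(z))\le1$ on $B$. By Lemma A.3, the decoder $c\mapsto T_iL_iGc$ has squared error at most $t+(r-t)=r$. □

## B THE CONVERSE

Put $n=m+1$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. For $u$ uniform on $S^m$, let $\sigma(r)=\mathbb P(\langle\Lambda u,u\rangle>r)$.

**Lemma B.1 (Covering by tasks).** *If $\sigma=\sigma(r)>0$, there are at most $Cm\sigma^{-1}\log(2/\sigma)$ $\lambda$-tasks on $\mathbb R^n$ for which every $m$-coordinate code has some risk greater than $r$.*

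*Proof.* For $u\in S^m$, let $U_u$ be the set of orthogonal matrices $O$ with $\langle\Lambda Ou,Ou\rangle>r$. Each $U_u$ is semialgebraic and has Haar probability $\sigma$.

Membership of $d\ge n$ given matrices in $U_u$ is determined by the signs of $d$ quadratic polynomials in $u$. These have at most $(Cd/n)^n$ sign patterns (Warren, 1968). Hence the family $\{U_u\}$ has VC dimension $O(n)$.

The $\varepsilon$-net theorem states that a family of VC dimension $v$ admits $O(v\sigma^{-1}\log(2/\sigma))$ points meeting every member of probability at least $\sigma$ (Haussler & Welzl, 1987; Blumer et al., 1989). Let $O_i$ be such points and put $T_i=\Lambda^{1/2}O_i$. Every unit vector has energy greater than $r$ for some task. Compactness of the sphere and (1) finish the proof. □

We next need a simple sign estimate. If $a\ne0$ and $\sum_ja_j=0$, then in any dimension
$$\mathbb P\Bigl(\sum_ja_ju_j^2>0\Bigr)\ge\frac1{60}. \tag{8}$$
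Indeed, for standard Gaussian $g$, the centered variable $Y=\sum_ja_jg_j^2$ has
$$\mathbb EY^4=48\sum_ja_j^4+12\Bigl(\sum_ja_j^2\Bigr)^2\le15(\mathbb EY^2)^2.$$
Hölder's inequality gives $\mathbb E|Y|\ge\|Y\|_2/\sqrt{15}$. Also $\frac12\mathbb E|Y|=\mathbb EY_+\le\|Y\|_2\,\mathbb P(Y>0)^{1/2}$, which proves (8).

**Lemma B.2 (Reverse Chernoff bound).** *If $\lambda_n<r<\lambda_1$, then $\sigma(r)\ge e^{-I}/(Cn^2)$.*

*Proof.* If $r$ is at most the mean $\bar\lambda$ of $\lambda_1,\dots,\lambda_n$, apply (8) to $a_j=\lambda_j-\bar\lambda$.

Otherwise the maximizer $\theta$ in (2) is interior. Put
$$\eta_j=1+\theta(r-\lambda_j),\qquad a_j=\frac1{\eta_j}-1=\frac{\theta(\lambda_j-r)}{\eta_j},\qquad Q(y)=\sum_ja_jy_j^2.$$
Stationarity gives $\sum_ja_j=0$, so $-1<a_j<n-1$. Write $\sigma(r)=\mathbb P(\sum_j(\lambda_j-r)g_j^2>0)$, substitute $g_j=y_j/\sqrt{\eta_j}$, and integrate radially. We obtain
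$$\sigma(r)=e^{-I}\,\mathbb E\bigl[(1+Q(u))^{-n/2};\ Q(u)>0\bigr]\ge e^{-I-1/2}\,\mathbb P\bigl(0<Q(u)\le1/n\bigr).$$

Let $u'$ be an independent copy of $u$, and consider the great circle through $u$ and $u'$. Along it, $Q$ is a constant plus a sinusoid of frequency two and amplitude at most $n/2$. It is therefore $n$-Lipschitz in arc length.

Suppose $Q$ takes a negative value on this circle. The part of the circle where $0<Q\le1/n$ is then either all of $\{Q>0\}$ or has length at least $n^{-2}$. In both cases its length is at least $(2\pi n^2)^{-1}$ times that of $\{Q>0\}$. Given the circle, $u$ is uniform on it. Using (8) for $Q$ and $-Q$,
$$\mathbb P\bigl(0<Q(u)\le1/n\bigr)\ge\frac{\mathbb P(Q(u)>0>Q(u'))}{2\pi n^2}\ge\frac1{7200\pi n^2}.\qquad\square$$

*Proof of Theorem 4.1(b).* Insert Lemma B.2 into Lemma B.1. For the final assertion of the theorem, combine this bound with $N_\lambda(m,r)\ge\max\{1,\lfloor e^I/9\rfloor\}\ge e^I/18$. □

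## C SHARP RISKS FOR POWER LAWS

### C.1 A LOWER BOUND FOR CONVEX SPECTRA

**Lemma C.1.** *Suppose $\lambda_j=\lambda(j)$ for a differentiable, convex, nonincreasing function on $[1,\infty)$. With $n=m+1$,*
$$R_\lambda(m,q)\ge\min_{1\le k\le n}\ \frac1k\sum_{j=1}^k\lambda\Bigl(j+\frac{n-k}q\Bigr).$$

*Proof.* Among symmetric $n\times n$ matrices $A_1,\dots,A_q$, each with spectrum $\lambda_1,\dots,\lambda_n$, minimize $\operatorname{tr}S^2$, where $S=\sum_iA_i$. We vary $A_i$ along $e^{y\Omega_i}A_ie^{-y\Omega_i}$, with $\Omega_i$ skew. The first variation shows that $S$ commutes with every $A_i$.

Let $U$ be the eigenspace of the smallest eigenvalue of $S$, and let $k=\dim U$. For each $i$, choose an orthonormal basis with $A_ie_{ij}=\lambda_je_{ij}$ and $Se_{ij}=s_{ij}e_{ij}$. Among equal values of $\lambda_j$, list the vectors in $U$ first. Write the indices of the vectors in $U$ as $j+\mu_{ij}$, $1\le j\le k$, where $0\le\mu_{i1}\le\dots\le\mu_{ik}$.

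There are $\sum_{i,j}\mu_{ij}$ triples $(i,a,b)$ with $e_{ia}\in U$, $e_{ib}\perp U$ and $b<a$. Each satisfies $\lambda_b>\lambda_a$ and $s_{ib}>s_{ia}$. Summing over these triples, take
$$\Omega_i=\sum_{a,b}\omega_{iab}\bigl(e_{ib}e_{ia}^\top-e_{ia}e_{ib}^\top\bigr).$$
Then $S'(0)$ is symmetric, with zero diagonal blocks relative to $U\oplus U^\perp$. Such matrices form a space of dimension $k(n-k)$. If there were more triples than this, some $\omega\ne0$ would give $S'(0)=0$. We would then have
$$\frac12\frac{d^2}{dy^2}\operatorname{tr}S^2\Big|_{y=0}=\operatorname{tr}\bigl(SS''(0)\bigr)=-2\sum\omega_{iab}^2(\lambda_b-\lambda_a)(s_{ib}-s_{ia})<0,$$
contradicting minimality. The mean $\bar\mu$ of the $qk$ numbers $\mu_{ij}$ is therefore at most $(n-k)/q$.

Taking the trace on $U$ and using convexity,
$$\lambda_{\min}(S/q)=\frac1{qk}\sum_{i,j}\lambda(j+\mu_{ij})\ge\frac1k\sum_j\lambda(j+\bar\mu)+\frac1k\sum_j\lambda'(j+\bar\mu)\Bigl(\frac1q\sum_i\mu_{ij}-\bar\mu\Bigr).$$
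Both factors in the last sum are nondecreasing in $j$, and the second has mean zero. By Chebyshev's sum inequality, that sum is nonnegative. Finally, $\max_i\langle A_iu,u\rangle\ge\lambda_{\min}(S/q)$ for unit $u$. Apply (1) and the monotonicity of $\lambda$. □

### C.2 PRIVATE COORDINATES AND SPARSE CORRECTIONS

For an integer $\beta\ge0$, put $\lambda^{(\beta)}_j=\lambda_{\beta+j}$. Then
$$R_\lambda(m+q\beta,q)\le R_{\lambda^{(\beta)}}(m,q). \tag{9}$$
To see this, send the projection of $z$ onto the span $V$ of the leading $\beta$ eigenvectors of all tasks. On $V^\perp$, every task is a $\lambda^{(\beta)}$-task. Encode the remaining component with $m$ coordinates.

**Lemma C.2 (Sparse correction).** *For $0<\varepsilon<1$, there is $C_\varepsilon$ such that every $\lambda$, $q\ge1$ and $k\ge C_\varepsilon$ satisfy*
$$R_\lambda\bigl(k+2\lceil\varepsilon k\rceil,q\bigr)\le\frac{(1+4\varepsilon)^4}k\Bigl[\sum_{j\le k}\lambda_j+\Delta\Bigr],\qquad\Delta=2\max_{j\le k}\bigl(v_j\sqrt{x_j}+\lambda_jx_j\bigr),$$
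*where $v_j^2=\sum_{l=j}^k\lambda_l^2$ and $x_j=(1+\varepsilon)\log(1+q/k)+6\log j+C_\varepsilon$.*

*Proof.* We may assume $\lambda_1>0$. Put $t=\lambda_{k+1}$, $d=\lceil\varepsilon k\rceil$ and $\rho^2=\sum_{j\le k}(\lambda_j-t)+\Delta$. Diagonalize
$$(A_i-t)_+=\sum_{j\le k}b_{ij}\,e_{ij}\otimes e_{ij},\qquad 0\le b_{ij}\le\lambda_j-t.$$
Let $Mx$ be the $q\times k$ array with entries $\sqrt{b_{ij}}\langle e_{ij},x\rangle$. As before, we work on the finite-dimensional span of these ranges. Let $\mathcal C$ be the symmetric convex body of arrays $\xi'+\xi''$ such that every row of $\xi'$ has norm at most $\rho$ and $\sum_{i,j}j|\xi''_{ij}|\le\varepsilon\rho d$.

**1. A Gaussian array usually lies in $\mathcal C$.** For standard Gaussian $h$, put $W_{ij}=\sum_{l\ge j}(Mh)_{il}^2$. Assign the entry $(i,j)$ of $Mh$ to $\xi''$ if $W_{ij}>\rho^2$, and to $\xi'$ otherwise. Since $W_{ij}$ is nonincreasing in $j$, every row of $\xi'$ has norm at most $\rho$.

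For $a_l\ge0$ and $x>0$, Laurent & Massart (2000, Lemma 1) give
$$\mathbb P\Bigl(\sum_la_lg_l^2>\sum_la_l+2\|a\|_2\sqrt x+2\|a\|_\infty x\Bigr)\le e^{-x}.$$
Thus $\mathbb P(W_{ij}>\rho^2)\le e^{-x_j}$. Let $K_\varepsilon$ be the $L^{1+1/\varepsilon}$ norm of a standard normal variable. Hölder's inequality and $b_{ij}\le\rho^2$ yield
$$\mathbb E\sum_{i,j}j|\xi''_{ij}|\le K_\varepsilon\rho\,q\sum_jj\,e^{-x_j/(1+\varepsilon)}\le2K_\varepsilon e^{-C_\varepsilon/2}\rho k.$$
For large $C_\varepsilon$, this is at most $\varepsilon\rho d/8$. Markov's inequality gives $\mathbb P(Mh\notin\mathcal C)\le1/8$.

**2. The shared coordinates.** Put $a=\sqrt k/(1+\varepsilon)$, and let $\nu(x)$ be the gauge of $\mathcal C$ at $aMx$. For standard Gaussian $g\in\mathbb R^k$ and $k\ge C_\varepsilon$,
$$\mathbb P(\nu(h)\ge\|g\|)\le\tfrac18+\mathbb P(\|g\|\le a)<\tfrac12.$$
Apply Lemma A.2 with $\phi=\mathbf 1_{[0,\infty)}$. It gives a continuous $k$-coordinate code with $\xi(z)=aM(z-GE(z))\in\mathcal C$.

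**3. The correction.** Choose the array $\chi(z)$ of least Euclidean norm such that every row of $\xi(z)-\chi$ has norm at most $(1+\varepsilon)\rho$ and $\sum_{i,j}j|\chi_{ij}|\le2\varepsilon\rho d$. These constraints are strictly feasible, so $\chi$ is continuous by Lemma A.1. Define
$$\zeta_{ij}=\operatorname{sign}(\chi_{ij})\bigl(|\chi_{ij}|-2\varepsilon\rho/j\bigr)_+.$$
The array $\zeta(z)$ is continuous and has at most $d$ nonzero entries. Every row of $\chi-\zeta$ has norm at most $2\varepsilon\rho\,\pi/\sqrt6<3\varepsilon\rho$. Hence every row of $\xi-\zeta$ has norm at most $(1+4\varepsilon)\rho$.

Append to the code the image of $\zeta(z)$ under a Vandermonde matrix with $2d$ rows and distinct nodes. Any $2d$ columns of this matrix are independent, so these coordinates determine $\zeta(z)$. Task $i$ forms
$$y_i=GE(z)+\frac1a\sum_{j:\,b_{ij}>0}\frac{\zeta_{ij}}{\sqrt{b_{ij}}}\,e_{ij}.$$
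By Lemma A.3, its risk is at most
$$t+\frac{(1+4\varepsilon)^2\rho^2}{a^2}\le(1+4\varepsilon)^4\Bigl(t+\frac{\rho^2}k\Bigr),$$
which is the claimed bound. □

### C.3 COMPLETING THE PROOF OF THEOREM 5.1

**Part (i), lower bound.** For $1\le k\le n=m+1$,
$$\frac1k\sum_{j\le k}\Bigl(j+\frac{n-k}q\Bigr)^{-\gamma}\ge\int_0^1\Bigl(1+\frac{n-k}q+kx\Bigr)^{-\gamma}dx=(n+q)^{-\gamma}F_q\Bigl(1-\frac k{n+q}\Bigr).$$
Lemma C.1 therefore gives $R_\lambda(m,q)\ge c_\gamma(q)(m+1+q)^{-\gamma}$ for all $m$ and $q$.

**Part (i), upper bound.** Fix $0<\varepsilon<1$, and choose $\alpha$ with $F_q(\alpha)\le(1+\varepsilon)c_\gamma(q)$. Apply (9) and Lemma C.2 with
$$\beta=\lceil(\alpha+\varepsilon)m/q\rceil,\qquad k=\lceil(1-\alpha+\varepsilon)m\rceil.$$
Both tend to infinity, and the total budget is eventually at most $(1+7\varepsilon)m$. The sum $\tau=\sum_{j\le k}\lambda^{(\beta)}_j$ satisfies
$$\frac\tau k\le\int_0^1(\beta+kx)^{-\gamma}dx\le m^{-\gamma}F_q(\alpha).$$

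It remains to show $\Delta=o(\tau)$ for the shifted spectrum. Since $q/k\to0$, we have $x_j=O_\varepsilon(\log(ej))$. Also
$$\tau\ge2^{-\gamma}\max\{j,\min(\beta,k)\}\,\lambda^{(\beta)}_j\qquad(j\le k).$$
Thus $\max_j\lambda_j^{(\beta)}x_j=o(\tau)$. As $v_j^2\le\lambda_j^{(\beta)}\tau$, this gives $\Delta=o(\tau)$. Replace $m$ by $\lfloor m/(1+7\varepsilon)\rfloor$, let $m\to\infty$, and then let $\varepsilon\to0$.

**Part (ii), lower bound.** Put $\ell=\log(q/m)\to\infty$. The claimed asymptotic value is $\tau_m/m+1-e^{-2\ell/m}$. Fix $0<\varepsilon<1$, and set
$$a=1-e^{-2(1-\varepsilon)\ell/m},\qquad\bar\lambda=\frac1{m-1}\sum_{j=3}^{m+1}\lambda_j.$$
For $u$ uniform on $S^m$, let $w=u_1^2+u_2^2$. This variable, the direction of $(u_1,u_2)$ and the direction of the remaining coordinates are independent. Hence so are the following events:

- $w\ge a$, which has probability $(1-a)^{(m-1)/2}\ge e^{-(1-\varepsilon)\ell}$;
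- $u_1^2\ge(1-\varepsilon)w$, which has a positive probability depending only on $\varepsilon$;
- $\sum_{j\ge3}\lambda_ju_j^2>(1-w)\bar\lambda$, which has probability at least $1/60$ by (8).

On their intersection, $\langle\Lambda u,u\rangle>r:=(1-\varepsilon)(a+(1-a)\bar\lambda)$. Lemma B.1 excludes this request using $O_\varepsilon(m\ell e^{(1-\varepsilon)\ell})=o(q)$ tasks. Thus $R_\lambda(m,q)\ge r$ eventually.

Concavity gives $a\ge(1-\varepsilon)(1-e^{-2\ell/m})$. Moreover, $\bar\lambda\to0$, $\bar\lambda\ge(\tau_m-2)/m$ and $ma\to\infty$. Therefore $r$ is at least $(1-\varepsilon)^2-o(1)$ times the claimed value.

**Part (ii), upper bound.** Passing to subsequences, assume $\ell/m\to\ell_0\in[0,\infty]$.

If $\ell_0=0$, use Lemma C.2 with $k=\lfloor m/(1+3\varepsilon)\rfloor$. Here $x_j\le(1+\varepsilon)\ell+O_\varepsilon(\log(ej))$. Since $\lambda_j\log(ej)$ is bounded and $v_j^2\le\lambda_j\tau_m$,
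$$\lambda_jx_j\le(1+\varepsilon)\ell+O_{\varepsilon,\gamma}(1),\qquad v_j^2x_j\le2v_1^2\ell+O_{\varepsilon,\gamma}(\tau_m).$$
We have $v_1^2=o(\tau_m)$ for $\gamma\le1$, and $v_1$ is bounded for $\gamma>1$. Hence $\Delta\le2(1+\varepsilon)\ell+o(\tau_m+\ell)$. It follows that
$$R_\lambda(m,q)\le(1+O(\varepsilon)+o(1))\,\frac{\tau_m+2\ell}m,$$
which suffices because $1-e^{-2\ell/m}\sim2\ell/m$.

If $0<\ell_0<\infty$, the claimed value tends to $1-e^{-2\ell_0}$. Fix $r\in(1-e^{-2\ell_0},1)$, and choose $\theta<1/(1-r)$ with $\frac12\log(1+\theta r)>\ell_0$. Since $\lambda_j\to0$, (2) gives $\liminf I/m\ge\frac12\log(1+\theta r)$. Thus $q\le e^I/9$ eventually, and Theorem 4.1(a) gives $R_\lambda(m,q)\le r$.

If $\ell_0=\infty$, use $R_\lambda(m,q)\le\lambda_1=1$.

**Formula (5) and part (iii).** For $\gamma\le1$, the inequality $F_q(\alpha)\ge\int_0^1(1/q+x)^{-\gamma}dx$ gives the lower asymptotics in (5). Fixing $\alpha$, letting $q\to\infty$ and then letting $\alpha\to0$ gives the upper asymptotics.

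For $\gamma>1$,
$$q^{1-\gamma}F_q(\alpha)=\int_0^q(\alpha+(1-\alpha)y)^{-\gamma}dy\ \uparrow\ \frac{\alpha^{1-\gamma}}{(\gamma-1)(1-\alpha)}.$$
This is an increasing sequence of continuous extended-real functions on $[0,1]$, so the minima converge. The limit is minimized at $\alpha=(\gamma-1)/\gamma$, which proves (5).

For (iii), apply (i) and (5) at $\lceil m/\log m\rceil$ tasks, and (ii) at $\lceil m\log m\rceil$ tasks. When $\gamma\le1$, both risks are asymptotic to $\tau_m/m$. Monotonicity in $q$ finishes the proof. □

## D RESTRICTED ENCODERS AND DECODERS

*Proof of Proposition 5.2(a).* Fix $n$, and place $q$ copies of $\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ on orthogonal blocks with bases $e_{ij}$. Let $P$ project onto the span of the functionals queried on the zero input. All inputs in $\ker P$ give the same answers. Comparing opposite inputs shows that task $i$ has risk at least
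$$\|(\mathrm{Id}-P)A_i^{1/2}\|^2\ge\lambda_j\bigl(1-\langle Pe_{ij},e_{ij}\rangle\bigr).$$
Thus $\langle Pe_{ij},e_{ij}\rangle\ge1-r/\lambda_j$ whenever $\lambda_j>r$. Sum these inequalities, use $\operatorname{tr}P\le m$, and let $n\to\infty$. □

*Proof of Proposition 5.2(b).* Given $c=E(z)$, let $\hat z$ be the least-norm point of $\{x\in\mathcal P:\nu(x-Gc)\le1\}$. This set is closed, convex and contains $z$. The projection inequality gives $\|z-\hat z\|\le\|z\|\le1$, and the triangle inequality gives $\nu(z-\hat z)\le2$. With $t=\lambda_{m+1}$, we have $A_i\preceq t\,\mathrm{Id}+(A_i-t)_+$. Hence
$$\|T_i(z-\hat z)\|^2\le t+4(r-t)=4r-3\lambda_{m+1}.\qquad\square$$
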